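# Limits of multi-policy improvement in random search for constrained Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random search for a finite constrained Markov decision process (CMDP) can be graded by the probability that a fresh, uniformly drawn feasible policy beats its output. Keeping the best of $M$ such draws makes this probability at most $1/(M+1)$. We show that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time multi-policy improvement method improves this worst-case guarantee by any constant factor. On suitable two-action CMDPs with any fixed rational discount factors, every such method has only a negligible chance of beating its best sample. The rate $O(N^{-k})$ stated by Chang (2015) for $N$ samples per iteration can fail for a fixed sampling distribution. It is attained when samples are drawn from the policies that beat the incumbent. In that model we show, under the same assumption, that the worst-case bound $(N+1)^{-(k+1)}$ is asymptotically sharp. Both lower bounds hold unconditionally for searches that see the model only through samples, feasibility tests and evaluations of feasible policies.

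*Keywords:* Markov decision processes; Random search; Policy improvement; Constrained optimization; Lower bounds

## 1. Introduction

Let $X$ be a finite state set and $A(x)$ the finite set of actions at $x\in X$. Action $a$ at $x$ earns $R(x,a)$, costs $D(x,a)$, and leads to $y$ with probability $P^a_{xy}$. Write $\Pi$ for the set of stationary non-randomized policies. For $\pi\in\Pi$ and discount factors $\gamma,\beta\in(0,1)$, put

$$V^\pi(x)=E_x\sum_{t\ge0}\gamma^tR(X_t,\pi(X_t)),\qquad J^\pi(x)=E_x\sum_{t\ge0}\beta^tD(X_t,\pi(X_t)).$$

A subscript $\delta$ denotes the average over an initial distribution $\delta$. Given a budget $\kappa_\delta$, the constrained Markov decision process (CMDP) problem is to maximize $V^\pi_\delta$ over the feasible set $\Pi_f=\{\pi:J^\pi_\delta\le\kappa_\delta\}$, which we assume nonempty.

Feinberg (2000) proved that this problem is NP-hard, and the exact algorithm of Chang (2014) has an iteration bound of $|\Pi|$. Chang (2015) therefore proposed a random search. For feasible $\pi$, let $\phi_\pi$ be greedy with respect to $V^\pi$ among the actions satisfying

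$$D(x,a)+\beta\sum_yP^a_{xy}J^\pi(y)\le J^\pi(x)+(1-\beta)(\kappa_\delta-J^\pi_\delta).\tag{1}$$

His *multi-policy improvement* maps a set $\Lambda\subseteq\Pi_f$ to the best of the policies $\phi_\pi$, $\pi\in\Lambda$. The result is feasible and no worse than any member of $\Lambda$. Iteration $k=0,1,\dots$ draws $N$ policies from a fixed distribution $d$, discards the infeasible ones, and improves the rest together with the incumbent. The probability that a new feasible sample beats the incumbent is stated there to be $O(N^{-k})$.

We ask how small this probability can be made by *any* efficient use of the samples. Our lower bounds use the uniform distribution on $\Pi_f$. For $K\ge1$ define

$$\rho_K(\pi)=\frac{|\{\pi'\in\Pi_f:V^{\pi'}_\delta>KV^\pi_\delta\}|}{|\Pi_f|},\qquad \rho=\rho_1 .$$

The closest earlier work concerns counterexample computations, in which an algorithm may ask an adversary for a solution better than its own (Krajíček, Pudlák, & Sgall, 1990). Ranjan, Chari, and Rohatgi (1993) showed that, unless the polynomial hierarchy collapses, many problems cannot be solved exactly even with $n^{1-\varepsilon}$ such solutions. Domination analysis (Gutin, Vainshtein, & Yeo, 2003) studies the rank of a solution computed without samples. Recent hardness results for stationary policies treat several discount factors (Bahmani et al., 2026) and constraints on subprocesses (Gan & Mandal, 2026). These results do not determine the rank achievable from *uniformly random* feasible policies. NP-hardness alone cannot determine it either: the knapsack problem is a special CMDP for which our lower bounds are false (Section 6).

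In this note we determine the best worst-case guarantee, including its leading constant. Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, that is, NP does not have polynomial-size circuits. We construct random CMDPs, of infinitely many sizes, on which every polynomial-time method has only a negligible chance of improving on its best sample. With $M$ samples, its output $\hat\pi$ satisfies

$$E\rho(\hat\pi)\ge\frac{1-o(1)}{M+1}.$$

Chang's method attains $1/(M+1)$, as does keeping the best sample. On these instances, one further sample is more likely to give an improvement than any polynomial amount of computation. The instances have at most two actions per state, uniform $\delta$, and any prescribed rational discount factors, equal or not. Their transition laws lie within any prescribed total variation distance of uniform.

We also identify a model in which the rate $N^{-k}$ is correct. If each of $k+1$ iterations draws $N$ policies from those that beat the incumbent, then $(N+1)^{-(k+1)}$ is achievable. Our instances show that this cannot be improved either, down to probabilities exponentially small in a power of the instance size (Theorem 1). For a prescribed polynomial $M$, the first bound essentially persists when the fresh sample must win by any fixed factor (Theorem 2). Finally, no complexity assumption is needed for searches that, like Chang's, use only feasibility tests and evaluations of feasible policies (Theorem 3).

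## 2. Random search

A *search* is a randomized procedure that makes sampling calls and outputs a feasible policy $\hat\pi$. There are two kinds of call.

- A *plain call* returns a uniform element of $\Pi_f$.
- An *improving call* names a feasible $\pi$. It returns a uniform element of $\{\pi'\in\Pi_f:V^{\pi'}_\delta>V^\pi_\delta\}$, or reports that this set is empty.

An *$(N,k)$-search* makes $k+1$ rounds of $N\ge1$ calls. All calls of a round are specified before any of them is answered. A search making only $M$ plain calls is an $(M,0)$-search, since it can make them all at the start. A search *beats its samples* if it receives at least one sample and $\hat\pi$ is strictly better than every sample received.

We study two forms of access to the model.

A *polynomial-time search* reads the full description of the CMDP. It runs in polynomial time and may use polynomially long advice that depends only on the size parameter.

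A *blind search* has unlimited computing power but cannot read $P$. Besides making calls, it may *test* any policy $\pi$. A test tells whether $\pi$ is feasible. If it is, the test also returns

$$R(x,a)+\gamma\sum_yP^a_{xy}V^\pi(y),\qquad D(x,a)+\beta\sum_yP^a_{xy}J^\pi(y)\tag{2}$$

for all $x$ and $a$. These numbers include $V^\pi$ and $J^\pi$ and suffice to compute $\phi_\pi$. Thus, given an initial feasible policy, Chang's algorithm is blind.

The upper bound is the familiar one for pure adaptive search (cf. Zabinsky & Smith, 1992).

**Proposition 1.** *Make $N$ plain calls in the first round, name the best sample so far in all later calls, and output the best sample. On every CMDP, this $(N,k)$-search has $E\rho(\hat\pi)\le(N+1)^{-(k+1)}$.*

**Proof.** Of $N+1$ independent draws from a set, the last is strictly best with probability at most $1/(N+1)$. Each round therefore leaves, in conditional expectation, at most this fraction of the set it samples from strictly above the new incumbent. ∎

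With a fixed sampling distribution, this rate can fail even if the implied constant depends on the CMDP.

**Example 1.** Take states $1,\dots,n,y,o$, uniform $\delta$, and $\kappa_\delta=1/(n+2)$. At state $i$, action 0 leads to the absorbing state $o$ and action 1 leads to $y$. Both actions at $y$ lead to $o$. Action 1 at $y$ has reward and cost 1, and all other rewards and costs vanish.

Policies with $\pi(y)=0$ have $V^\pi=J^\pi=0$. The only other feasible policy is the optimal one, which takes action 1 at $y$ alone. If $\pi(y)=0$, then (1) forces $\phi_\pi(y)=0$. Started from a policy of minimum cost, Chang's algorithm therefore finds the optimum only by sampling it.

Let $d$ be uniform on $\Pi$ and $\alpha=2^{-n-1}$. After iteration $k$, a new sample is feasible and better than the incumbent with probability $\alpha(1-\alpha)^{N(k+1)}$. If $2\le N\le2^{n-1}$, this is at least $\alpha(3/4)^{k+1}$, which is not $O(N^{-k})$. Conditioning the new sample on feasibility only increases the probability.

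## 3. Ladders of feasible policies

Fix rational $\gamma,\beta,\lambda\in(0,1)$ from now on. A *regular family* is a sequence of random CMDPs, indexed by an infinite set of integers $m\ge2$, with the following properties:

- $|X|\ge m$, and the description length is polynomial in $m$;
- $|A(x)|\le2$, $\delta$ is uniform, and $R$ and $D$ take values in $[0,1]$;
- $P^a_{xy}\ge(1-\lambda)/|X|$ for all $x,a,y$;
- every infeasible policy has $J^\pi_\delta>m\kappa_\delta>0$.

Thus every policy mixes rapidly, and enlarging the budget by a factor $m$ does not change $\Pi_f$. Probabilities and expectations below include the choice of the CMDP. Asymptotic notation refers to $m\to\infty$ within the index set.

### 3.1. Shaping the feasible set

We first make almost all feasible policies encode solutions of a given system of Boolean constraints. Giving each desired solution many copies is an idea of Jerrum, Valiant, and Vazirani (1986). Here it has to be realized with a single discounted constraint.

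A *pattern system* consists of Boolean variables $z=(z_1,\dots,z_n)$ and a list of $p\ge1$ partial assignments, called *patterns*. The list is divided into $q$ groups, and no $z$ agrees with two patterns of one group. Pattern $t$ has a rational reward $r_t\in[0,1]$.

Put $b=n+p+m$. The CMDP will have three kinds of two-action states: a state $x_i$ for each variable, a state $y_t$ for each pattern, and *counters* $c_{t,1},\dots,c_{t,b}$ for each pattern. A policy is then a triple $(z,T,U)$, where $z_i$ is the action at $x_i$, and $T$ and $U$ are the sets of patterns and counters at which action 1 is taken.

**Lemma 1.** *From a pattern system and $m$, one can construct, in time polynomial in $m$ and the length of the system, a CMDP with $|X|\ge m$ and the last three properties of a regular family, such that:*

*(a) $(z,T,U)$ is feasible if and only if every pattern in $T$ agrees with $z$ and every counter in $U$ belongs to a pattern in $T$;*

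*(b) on $\Pi_f$, the value $V^\pi_\delta$ is a fixed positive multiple of $W(\pi):=\sum_{t\in T}r_t$.*

**Proof.** Put $\gamma_0=\lambda\gamma$, $\beta_0=\lambda\beta$, $Q=p(b+1)$ and $f=\lfloor mQ^2/\beta_0^2\rfloor+1$. We first define a model with transitions $\tilde P$ and discount factors $\gamma_0,\beta_0$.

Add an absorbing state $o$. For each $x_i$ add $f^2$ one-action states leading to it, and for each $y_t$ add $f$ such states. The remaining data are as follows, with all unspecified rewards and costs zero.

- Action $a$ at $x_i$ picks a pattern $t$ uniformly. It leads to $y_t$ if $t$ assigns $1-a$ to $z_i$, and to $o$ otherwise.
- Action 1 at $y_t$ earns $r_t$, costs $1/(1+\beta_0f)$, and leads to $o$. Action 0 leads to a uniformly chosen counter of $t$.
- Both actions at a counter lead to $o$. Action 1 costs 1.

Let $n_t$ be the number of variables on which $t$ conflicts with $z$. Summed over all initial states, the expected $\beta_0$-discounted number of visits to $y_t$ is

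$$\mu_t=1+\beta_0f+\beta_0(1+\beta_0f^2)\,n_t/p .$$

For a counter of $t$, the corresponding number is 1 if $t\in T$, and $1+\beta_0\mu_t/b$ otherwise.

If the conditions in (a) hold, then

$$|X|\tilde J^\pi_\delta=|T|+|U|\le Q,\qquad |X|\tilde V^\pi_\delta=(1+\gamma_0f)W(\pi).$$

A pattern in $T$ with $n_t\ge1$ contributes at least $\beta_0^2f/(2p)$ to $|X|\tilde J^\pi_\delta$. A counter in $U$ whose pattern is outside $T$ contributes at least $\beta_0^2f/b$. Both amounts are at least $\beta_0^2f/Q>mQ$.

Now set $P^a_{xy}=\lambda\tilde P^a_{xy}+(1-\lambda)/|X|$ and use the discount factors $\gamma,\beta$. Substitution in the policy evaluation equations gives

$$V^\pi=\tilde V^\pi+\frac{\gamma-\gamma_0}{1-\gamma}\tilde V^\pi_\delta,\qquad J^\pi=\tilde J^\pi+\frac{\beta-\beta_0}{1-\beta}\tilde J^\pi_\delta.\tag{3}$$

So the $\delta$-averages are multiplied by $(1-\gamma_0)/(1-\gamma)$ and $(1-\beta_0)/(1-\beta)$, respectively. Taking $\kappa_\delta=(1-\beta_0)Q/((1-\beta)|X|)$ finishes the proof. ∎

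Call $z$ *complete* if it agrees with a pattern of every group, and call a feasible policy *proper* if $|T|=q$. A proper policy has a complete $z$, and each complete $z$ carries exactly $2^{bq}$ proper policies. Every other feasible policy has $|T|\le q-1$. Hence

$$|\{\pi\in\Pi_f:\pi\text{ is not proper}\}|\le2^{n+p+b(q-1)}=2^{-m}2^{bq}.\tag{4}$$

### 3.2. Searching a ladder

Fix integers $\tau_0>\tau_1>\dots>\tau_L=0$, with $\tau_0$ a power of two, and rationals $0<v_0<\dots<v_L=1$. The *level* of $u\in\{1,\dots,\tau_0\}$ is the index $j=j(u)$ with $\tau_j<u\le\tau_{j-1}$.

A CMDP from Lemma 1 is a *ladder* if $W\le1$ on $\Pi_f$ and its complete assignments can be listed as $z(1),\dots,z(\tau_0)$ so that the proper policies over $z(u)$ have $W=v_{j(u)}$. We give these policies the level $j(u)$.

On a ladder we compare the true calls with an *ideal sampler*, driven by independent uniform *seeds* $\xi_1,\xi_2,\ldots\in(0,1]$. It answers the $s$th call as follows.

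1. Set $j=0$ for a plain call. For a call naming $\pi$, let $j$ be the number of indices $i\ge1$ with $v_i\le W(\pi)$.
2. If $j=L$, report that no better policy exists.
3. Otherwise return a uniform proper policy over $z(u)$, where $u=\lceil\xi_s\tau_j\rceil$.

In a run with the ideal sampler, the *record* is the highest level sampled so far, initially 0. The search *jumps* if it names, tests or outputs a feasible policy with $W>v_j$, where $j$ is the current record. For a random ladder and a given search, let $\eta$ be the supremum, over all fixed seed sequences, of the probability of a jump. Taking this supremum makes the error below multiplicative, which matters when the rate is exponentially small.

We will mostly use the *geometric thresholds*

$$L=m^3,\qquad\tau_0=B^L,\qquad\tau_j=\theta^j\tau_0\quad(j<L),\qquad\theta=1-1/B,\tag{5}$$

where $B$ is the power of two with $m^2\le B<2m^2$.

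**Lemma 2.** *Consider a random ladder with fixed $\tau_j$ and $v_j$, where $v_j>Kv_{j-1}$ for all $j\ge1$ and $K\ge1$. Suppose a search makes at most $S$ calls, and put $c=(1-\eta)(1-2^{-m})^{S+1}$. With the true calls, the following hold.*

*(a) The search beats its samples with probability at most $1-c$.*

*(b) Under (5), an $(N,k)$-search with $(N+1)^{k+1}\le2^{m/2}$ has*
$$E\rho_K(\hat\pi)\ge c\left(1-\frac1{2m}-(2/e)^{m/2}\right)(N+1)^{-(k+1)}.$$

*(c) If $\tau_j=L-j$ for $j\ge1$, a search making only $M\ge1$ plain calls has*
$$E\rho_K(\hat\pi)\ge c\left(\frac{1-(1-L/\tau_0)^{M+1}}{M+1}-\frac1{\tau_0}\right).$$

**Proof.** If $j=L$ in step 1, both samplers report that nothing is better. Otherwise the ideal answer is uniform on the proper members of the set that the true call samples. There are $\tau_j2^{bq}\ge2^{bq}$ of these. By (4), each has true probability at least $1-2^{-m}$ times its ideal probability. Multiplying over the calls, we obtain, for every nonnegative function $\Phi$ of the CMDP and the run,

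$$E\Phi\ge(1-2^{-m})^SE_{\rm ideal}\Phi.\tag{6}$$

An ideal run without a jump does not beat its samples. Applying (6) to the indicator of not beating them proves (a).

Let $\ell$ be the final record of an ideal run without a jump. Then $W(\hat\pi)\le v_\ell$, so every proper policy of higher level counts towards $\rho_K(\hat\pi)$. By (4),

$$\rho_K(\hat\pi)\ge(1-2^{-m})\tau_\ell/\tau_0.$$

Suppose $g$ is a bounded measurable function of the seeds such that $\tau_\ell/\tau_0\ge g$ on all runs without a jump. Conditioning on the seeds and using (6) gives

$$E\rho_K(\hat\pi)\ge c\,E\max(g,0)\ge c\,Eg.\tag{7}$$

For (b), let $\zeta_i$ be the smallest seed of round $i$. These variables are independent, with mean $1/(N+1)$. Suppose that round $i$ starts with record $j$ and no jump occurs. Each call in the round then has an index $j_0\le j$ in step 1. If the call has seed $\xi$ and returns level $j'$, then

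$$\theta^{j'-1}\tau_0=\tau_{j'-1}\ge\lceil\xi\tau_{j_0}\rceil\ge\zeta_i\theta^{j}\tau_0.$$

The round therefore multiplies $\theta^{\text{record}}$ by at least $\theta\zeta_i$. Since $\tau_\ell/\tau_0\ge\theta^\ell-\theta^L$ for every $\ell$, we may take

$$g=\theta^{k+1}\prod_{i=0}^k\zeta_i-\theta^L.$$

The hypothesis gives $k+1\le m/2$, so $\theta^{k+1}\ge1-1/(2m)$. Also $\theta^L\le e^{-m/2}\le(2/e)^{m/2}(N+1)^{-(k+1)}$. Now (7) proves (b).

For (c), let $\zeta$ be the smallest of the $M$ seeds. Then $\tau_\ell=\min(\lceil\zeta\tau_0\rceil,L)-1$, so we may take $g=\min(\zeta,L/\tau_0)-1/\tau_0$. Since $E\min(\zeta,L/\tau_0)=\int_0^{L/\tau_0}(1-x)^M\,dx$, (7) proves (c). ∎

## 4. Multi-policy improvement

We now build ladders on which no polynomial-time search is likely to jump. Three published results are used.

- It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $9/10$ of the clauses (Håstad, 2001).
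- Let $Y\subseteq\{0,1\}^n$ be nonempty. Choose $l$ uniformly in $\{2,\dots,n+1\}$, and then $l$ independent uniform affine equations over $\mathbb F_2$. With probability at least $1/(8n)$, exactly one member of $Y$ satisfies them (Valiant & Vazirani, 1986; see Arora & Barak, 2009, Chapter 17).
- A language decided by polynomial-size randomized circuits with one-sided error and inverse-polynomial success probability belongs to $\mathrm{P/poly}$ (Adleman, 1978).

A *puzzle of order $m$* consists of a 3-CNF formula with $m$ clauses in variables $w\in\{0,1\}^{3m}$ and at most $3m+1$ affine equations over $\mathbb F_2$, such that exactly one $w$ satisfies the formula and the equations. This $w$ is the *key*. A string *breaks* the puzzle if it satisfies more than $9/10$ of the clauses.

The next two proofs adapt the covering and advice arguments of Krajíček, Pudlák, and Takeuti (1991).

**Lemma 3.** *If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, there are an infinite set $I$ and nonempty sets $Z_m$ of puzzles of order $m$, $m\in I$, such that every polynomial-size circuit family breaks only a fraction $m^{-\omega(1)}$ of $Z_m$.*

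**Proof.** We claim that, for each integer $C\ge1$, infinitely many $m$ admit a nonempty set of puzzles of which every circuit of size at most $m^C$ breaks a fraction less than $m^{-C}$. Choosing one such $m$ for each $C$, in increasing order, then proves the lemma.

Suppose the claim fails for some $C$. For all large $m$, every nonempty set of puzzles then has a fraction at least $m^{-C}$ broken by a single circuit of size at most $m^C$. Start with all $2^{O(m^2)}$ puzzles and repeatedly remove such a fraction. Nothing remains after $O(m^{C+2})$ steps. Running all these circuits and checking their outputs gives one polynomial-size circuit that breaks every puzzle of order $m$.

Given a formula with $m$ clauses, append random affine equations and apply this circuit. Accept if the output satisfies more than $9/10$ of the clauses. A satisfiable formula is accepted with probability at least $1/(24m)$. A negative instance of Håstad's problem is never accepted. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

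For $m\in I$, draw $L$ puzzles independently and uniformly from $Z_m$, with formulas $F_1,\dots,F_L$ and keys $w_1,\dots,w_L$. Assume that the list of all $\tau_j$ and $v_j$ has length polynomial in $m$, and that

$$v_0\ge(9/10)^h\tag{8}$$

for a constant integer $h\ge1$.

Take a polynomial-size Boolean circuit of fan-in at most two whose inputs are $w$ and the bits of $u-1$. At designated gates, collectively denoted $\chi$, it computes the binary code of $j(u)$. Its output is 1 exactly when $w$ satisfies the formula and equations of puzzle $j(u)$. The circuit can be built without knowing the keys. Let $z$ list its inputs and gates, and form the following groups.

1. For each gate, take the assignments to the gate and its inputs that obey its truth table. These patterns have reward 0.
2. Take one group containing only the pattern "output $=1$", with reward 0.
3. For each $h$-tuple of clause indices in $\{1,\dots,m\}$, form one group. For every $j$, consider the clauses of $F_j$ with these indices. Each assignment to their variables that satisfies all of them, combined with "$\chi=j$", is a pattern of reward $v_j/m^h$.

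Patterns in one group are pairwise incompatible, and the system has polynomial size. Apply Lemma 1 to it.

**Lemma 4.** *These CMDPs form a regular family of ladders, and every polynomial-time search has $\eta=m^{-\omega(1)}$ on them.*

**Proof.** The complete assignments are exactly the computations on inputs $(u,w_{j(u)})$, one for each $u$. Their proper policies have $W=v_{j(u)}$.

Consider any feasible policy. If its $\chi$ encodes no level, then $W=0$. If $\chi=i$ and its $w$ satisfies a fraction $\sigma$ of the clauses of $F_i$, then exactly $(\sigma m)^h$ rewarded patterns agree with $z$. So

$$W\le v_i\sigma^h\le1,$$

and the CMDP is a ladder. If moreover $W>v_j$, then $i>j$ and $\sigma^h>v_0$, so $\sigma>9/10$ by (8). *Every jump therefore breaks a puzzle whose index exceeds the current record.*

Suppose that $\eta>m^{-C}$ for some $C$ and infinitely many $m\in I$. For each such $m$, fix seeds for which the jump probability exceeds $m^{-C}$. For some $i$, a jump with $\chi=i$ has probability greater than $m^{-C}/L$.

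Draw in advance the coins of the search and enough fair bits to choose $U$ in every sample. By averaging, we can fix these bits and all puzzles except the $i$th while keeping this probability greater than $m^{-C}/L$. Hard-wire into a circuit the fixed data, the keys $w_j$ for $j\ne i$, the advice of the search, and the polynomially many integers $\lceil\xi_s\tau_j\rceil$.

On input a puzzle from $Z_m$, the circuit inserts it in position $i$, builds the CMDP, and simulates the search with the ideal sampler. It can produce every required sample of level other than $i$, and it stops if a sample of level $i$ is due. It checks whether the $w$ of any named or output policy breaks its input.

Before a jump with $\chi=i$, the record is less than $i$, so the simulation has not stopped. This polynomial-size circuit therefore breaks a fraction greater than $m^{-C}/L$ of $Z_m$, contrary to Lemma 3. ∎

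We can now prove the main result. A single family serves for all searches and all sample sizes.

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is a regular family on which every polynomial-time search has the following properties.*

*(i) It beats its samples with probability $m^{-\omega(1)}$.*

*(ii) If it is an $(N,k)$-search, where $N$ and $k$ may depend on $m$ and $(N+1)^{k+1}\le2^{m/2}$, then*
$$E\rho(\hat\pi)\ge(1-o(1))(N+1)^{-(k+1)}.$$

*In particular, if it makes only $M\ge1$ plain calls, then $E\rho(\hat\pi)\ge(1-o(1))/(M+1)$.*

**Proof.** Use the thresholds (5), $h=1$, and $v_j=9/10+j/(10L)$. The search makes polynomially many calls, so Lemma 4 gives $c=1-m^{-\omega(1)}$ in Lemma 2. Apply parts (a) and (b) with $K=1$. ∎

Proposition 1 matches (ii). Since $M$ can be any polynomial in $m$ on the same family, the theorem also excludes every guarantee of the form $\mathrm{poly}(|X|)\,M^{-1-\varepsilon}$. The assumption is necessary for searches with advice: if $\mathrm{NP}\subseteq\mathrm{P/poly}$, such a search can compute an optimal feasible policy without samples.

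Adjacent levels in this proof have nearly equal values. We next show that the obstruction does not depend on such small differences.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix an integer $K\ge1$, a number $\varepsilon\in(0,1)$, and a polynomially bounded $M=M(m)\ge1$. There is a regular family on which every polynomial-time search making only $M$ plain calls satisfies, for all sufficiently large indices $m$,*
$$E\rho_K(\hat\pi)\ge\frac{1-\varepsilon}{M+1}.$$

**Proof.** Let $\tau_0$ be the power of two with $4(M+1)/\varepsilon\le\tau_0<8(M+1)/\varepsilon$. Put

$$L=\min\{\tau_0,\lceil(8/\varepsilon)\ln(4/\varepsilon)\rceil\},\qquad\tau_j=L-j\quad(j\ge1),\qquad v_j=(K+1)^{j-L}.$$

Since $L$ is bounded, (8) holds for a constant $h$, and Lemma 4 applies. We have $(1-L/\tau_0)^{M+1}\le\varepsilon/4$ and $1/\tau_0\le\varepsilon/(4(M+1))$. Lemma 2(c) gives $E\rho_K(\hat\pi)\ge(1-o(1))(1-\varepsilon/2)/(M+1)$. ∎

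## 5. Ignoring infeasible policies

For a blind search, the puzzles can be replaced by hidden strings, as in the needle-in-a-haystack bounds of black-box optimization (Droste, Jansen, & Wegener, 2006). The point to check is that a full evaluation of a feasible policy discloses nothing about the hidden strings beyond its feasibility.

**Theorem 3.** *There is a regular family, defined for all $m\ge2$, on which every blind search making at most $2^{m/2}$ tests and calls in total has the following properties.*

*(i) It beats its samples with probability $O(m^32^{-m/2})$.*

*(ii) If it is an $(N,k)$-search with $(N+1)^{k+1}\le2^{m/2}$, then, even for $K=2^m$,*
$$E\rho_K(\hat\pi)\ge(1-o(1))(N+1)^{-(k+1)}.$$

**Proof.** Use (5) and $v_j=(K+1)^{j-L}$. Draw keys $w_1,\dots,w_L$ independently and uniformly from $\{0,1\}^m$. The variables are the bits of $u-1$, the gates of a circuit computing $\chi=j(u)$, and $w\in\{0,1\}^m$. Take the gate groups as before. Add one group consisting of the patterns

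$$t_j:\quad\chi=j,\ \ w=w_j\qquad(j=1,\dots,L),$$

where $t_j$ has reward $v_j$. Lemma 1 gives a regular family of ladders in which only $P$ depends on the keys.

Consider a feasible policy $(z,T,U)$ in the model $\tilde P$. If $t\notin T$, both $\tilde V^\pi$ and $\tilde J^\pi$ vanish at $y_t$. The one-step values at $x_i$ therefore involve only patterns in $T$. Each of these agrees with $z$ and has a domain that does not depend on the keys, so it can be read off from $z$. No other state has transitions that depend on the keys. Passing to $P$ shifts all one-step values by the constants in (3). Thus, for a feasible policy, the numbers (2) are determined by the policy alone.

Fix $i$, the seeds, the coins of the search, the bits used to choose $U$, and all keys except $w_i$. Simulate the ideal run, declaring every tested policy with $t_i\in T$ infeasible. Stop if such a policy is named or output, if a sample of level $i$ is due, or if the allowance of tests and calls is exceeded. By Lemma 1(a) and the preceding paragraph, this simulation does not use $w_i$. It examines at most $2^{m/2}+1$ policies.

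The first jump of the actual ideal run, if there is one, is made by a feasible policy containing some $t_i$ with $i$ above the record. For this $i$, the run agrees with the simulation until that moment. So $w_i$ equals the $w$ of one of the policies examined by the simulation. Summing over $i$ gives

$$\eta\le L(2^{m/2}+1)2^{-m}.$$

Both assertions now follow from Lemma 2. ∎

## 6. Concluding remarks

Some control of the transitions is essential in Theorem 1, although any fixed $\lambda>0$ suffices. At $\lambda=0$, a two-action CMDP is a zero-one knapsack problem. It is still NP-hard, but its feasible solutions can be sampled uniformly in expected polynomial time (Dyer, 2003). A search can then generate its own samples and achieve $E\rho(\hat\pi)\le|X|^{-C}$, for any fixed $C$, without making a call. For the same reason, no analogue of Theorem 1 holds for a distribution $d$ that the search can sample efficiently by itself.

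Our theorems are worst-case statements about growing instances. They are consistent with the probability-one convergence proved by Chang (2015) for each fixed CMDP. The margins in Theorems 2 and 3 are multiplicative, and we make no claim about a fixed additive tolerance. We leave open whether the constant 1 in Theorem 1 follows, for searches without advice, from the weaker assumption $\mathrm{NP}\ne\mathrm{RP}$.

## References

Adleman, L. (1978). Two theorems on random polynomial time. In *Proc. 19th FOCS* (pp. 75–83).

Arora, S., & Barak, B. (2009). *Computational complexity: A modern approach*. Cambridge University Press.

Bahmani, S., Paul, S., Schewe, S., Tasdighi Kalat, S., & Trivedi, A. (2026). Social welfare under heterogeneous time preferences. arXiv:2605.12251.

Chang, H. S. (2014). An exact iterative search algorithm for constrained Markov decision processes. *Automatica*, 50, 1531–1534.

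Chang, H. S. (2015). Random search for constrained Markov decision processes with multi-policy improvement. *Automatica*, 58, 127–130.

Droste, S., Jansen, T., & Wegener, I. (2006). Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39, 525–544.

Dyer, M. (2003). Approximate counting by dynamic programming. In *Proc. 35th STOC* (pp. 693–699).

Feinberg, E. A. (2000). Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research*, 25, 130–140.

Gan, J., & Mandal, D. (2026). Subprocess-constrained Markov decision processes. arXiv:2611.21471.

Gutin, G., Vainshtein, A., & Yeo, A. (2003). Domination analysis of combinatorial optimization problems. *Discrete Applied Mathematics*, 129, 513–520.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48, 798–859.

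Jerrum, M. R., Valiant, L. G., & Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 169–188.

Krajíček, J., Pudlák, P., & Sgall, J. (1990). Interactive computations of optimal solutions. In *Proc. MFCS*, LNCS 452 (pp. 48–60).

Krajíček, J., Pudlák, P., & Takeuti, G. (1991). Bounded arithmetic and the polynomial hierarchy. *Annals of Pure and Applied Logic*, 52, 143–153.

Ranjan, D., Chari, S., & Rohatgi, P. (1993). Improving known solutions is hard. *Computational Complexity*, 3, 168–185.

Valiant, L. G., & Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 85–93.

Zabinsky, Z. B., & Smith, R. L. (1992). Pure adaptive search in global optimization. *Mathematical Programming*, 53, 323–338.
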